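# Sharp threshold for oscillations and many-pattern limit cycles in the mean-field open quantum Hopfield network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the temperatures $T$ and transverse fields $\Omega$ at which the mean-field open quantum Hopfield network can oscillate, for an arbitrary finite number of uncorrelated patterns. The region is exactly $T<2/3$, $\Omega>1/4$. At each of its points there is a stable limit cycle for a suitable pattern distribution, arbitrarily close to that of independent signs. For fully independent patterns, every $\Omega>1/4$ and sufficiently low $T$, we construct stable cycles that mix of order $T^{-2}\ln^2(1/T)$ patterns and retrieve none. Cycles with one or two overlaps are absent at low temperature up to $\Omega=3/4$. Finally, with $1\ll p\ll N$ independent patterns on $N$ spins, the Lindblad dynamics started from suitable delocalised states oscillates throughout the region in the thermodynamic limit.

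## I. Introduction

An associative memory is a dynamical system whose attractors carry stored information. In the Hopfield network [1] the attractors are fixed points, which include the stored patterns and unwanted mixtures of them [2]. To assess a quantum version of such a memory, one needs to know which attractors the coherent dynamics adds.

Rotondo, Marcuzzi, Garrahan, Lesanovsky and Müller [3] added a transverse field $\Omega$ to the thermal Hopfield dynamics and discovered a phase with limit cycles (LCs). For one pattern they proved that a stable LC exists when $(1+8\Omega^2)^{-1}<T<2/3$. Their numerical study of $p\le4$ patterns found at most two oscillating overlaps at long times. They considered this plausible for general $p$, and suggested a correspondence between cycles and stored patterns.

Later work proved that the mean-field equations are exact at fixed $p$ [4], and treated fluctuations [5], small systems [6], storage capacity [7] and related networks [8,9]. To our knowledge, neither the extent of the oscillating phase for general $p$ nor the restriction to two overlaps has been settled.

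Here we show that the oscillating phase can be extended to the quadrant

$$Q=\{(T,\Omega):\ 0<T<2/3,\ \Omega>1/4\}$$

and no further. For uncorrelated patterns there is no periodic orbit outside $Q$ (Theorem 1), and every point of $Q$ has a stable LC for some such patterns (Theorem 2). The single-pattern region quoted above reaches $\Omega=1/4$ only at the corner $T=2/3$.

Our main construction uses the independent patterns of Ref. [3]. For every $\Omega>1/4$ and low enough $T$, it gives stable LCs whose number of overlaps diverges as $T\to0$, while each overlap tends to zero (Theorem 3). At low temperature and strong drive, six patterns already break the restriction to two overlaps. For large $p$ and any point of $Q$, a many-pattern oscillation is what a random initial condition of the mean-field equations produces, for a time at least of order $p/\ln p$ (Theorem 4).

Several ingredients have classical precedents. Our first Lyapunov function is of the Brayton–Moser type used for excitatory–inhibitory networks [10]. Rotating solutions are known in nonequilibrium $O(n)$ models [11] and in ring networks with adaptation [12]. Circular motion in spurious states was seen numerically in a network with synaptic depression [13]. The difficulty here is stability, because binary patterns break the rotation symmetry. We show that the lattice structure of sums of binary patterns supplies the required damping.

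## II. Methods

### A. The model and its mean-field equations

The $N$ spins obey a Lindblad equation with Hamiltonian $H=\Omega\sum_i\sigma_i^x$, where $\Omega\ge0$, and jump operators

$$L_{i\pm}=\Gamma_\pm(h_i)\sigma_i^\pm,\qquad \Gamma_\pm^2=\frac{1\pm\phi}{2},\qquad h_i=\sum_{j\ne i}J_{ij}\sigma_j^z,\qquad J_{ij}=\frac{\xi_i\cdot\xi_j}{N}.$$

Here $\phi(h)=\tanh\beta h$ and $\beta=1/T$. The sign convention is the one that gives the equations of motion of Ref. [3].

The vectors $\xi_i\in\{\pm1\}^p$ are independent copies of a random vector $\xi$. We call the patterns *uncorrelated* if $E\xi=0$ and $E\xi\xi^{\mathsf T}=\mathbb 1$, and *independent* if $\xi$ is uniform.

For $N\to\infty$ at fixed $p$, the overlaps $s^a=N^{-1}\sum_i\xi_i\sigma_i^a$ with $a=z,y$ follow vectors $z,y\in\mathbb R^p$ that solve [3,4]

$$\dot z=2\Omega y-z+F(z),\qquad \dot y=-2\Omega z-\tfrac12y,\qquad F(z)=E[\xi\,\phi(\xi\cdot z)].\tag{1}$$

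We also use Eq. (1) for non-binary $\xi$ with $E\xi\xi^{\mathsf T}=\mathbb 1$. In all cases $F=\nabla\Phi$ with $\Phi=T\,E\ln\cosh(\beta\xi\cdot z)$, and $|F|\le1$ by Cauchy–Schwarz. Hence

$$\frac{d}{dt}(|z|^2+|y|^2)\le1-|z|^2-|y|^2 .\tag{2}$$

Solutions are therefore bounded in forward time, and periodic orbits lie in the unit ball.

For $\Omega>1/4$ put $\omega=(4\Omega^2-1/4)^{1/2}$, $v=z/2+2\Omega y$ and $U=\Phi-\frac34|z|^2$. Then

$$\dot z=v+\nabla U,\qquad \dot v=-\omega^2z+\tfrac12\nabla U .\tag{3}$$

The function $W=\frac12(|v|^2+\omega^2|z|^2-U)$ satisfies

$$\dot W=\omega^2z\cdot\nabla U-\tfrac12|\nabla U|^2 .\tag{4}$$

A *stable LC* is a nonconstant periodic orbit whose nontrivial Floquet multipliers all have modulus below one. We use the standard persistence property of such orbits. A vector field sufficiently $C^1$-close to the original one has a unique periodic orbit nearby, and its return map is a uniform contraction in a suitable norm.

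### B. Rotating waves

Let $S$ be an $O(2)$-invariant random vector in the plane with identity covariance. Taking $\xi=S$ in Eq. (1) gives

$$F(z)=g(|z|)z,\qquad g(r)=E[S_1\phi(rS_1)]/r .\tag{5}$$

We have $g(0)=\beta$ and $g(\infty)=0$. Also $g'<0$ for $r>0$, because $h\phi'(h)<\phi(h)$ for $h>0$. For $T<2/3$ there is thus a unique $r_*$ with $g(r_*)=3/2$.

**Lemma 1.** Let $\Omega>1/4$ and $F(z)=g(|z|)z$ on $\mathbb R^2$.

(a) If $g$ is $C^1$ near $r_*>0$, with $g(r_*)=3/2$ and $g'(r_*)<0$, then the *rotating waves* $z=r_*(\cos\omega t,\pm\sin\omega t)$, $v=\dot z$, are stable LCs.

(b) If $g$ is given by Eq. (5) and $T<2/3$, every solution with linearly independent $z(0)$ and $y(0)$ converges to one of these two cycles.

*Proof.* Set $r=|z|$, $u=v\cdot z/r$, $M=z\wedge v$ and $a=g(r)-3/2$. Equation (3) gives

$$\dot r=u+ar,\qquad \dot u=M^2/r^3-\omega^2r+\tfrac12ar,\qquad \dot M=aM .$$

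The waves are the fixed points $(r_*,0,\pm\omega r_*^2)$. With $b=-r_*g'(r_*)>0$, their characteristic polynomial is

$$\lambda^3+b\lambda^2+(4\omega^2+b/2)\lambda+2b\omega^2 .$$

Since $b(4\omega^2+b/2)>2b\omega^2>0$, the Routh–Hurwitz criterion proves (a).

In (b), $M=2\Omega\,z\wedge y$ never vanishes, and Eq. (4) gives

$$\frac{d}{dt}\left(W-\omega^2r_*^2\ln|M|\right)=\omega^2a\,(r^2-r_*^2)-\tfrac12a^2r^2\le0 ,$$

with equality only at $r=r_*$. As $W$ is bounded along the solution, $|M|$ stays bounded away from zero. By LaSalle's principle, $r\equiv r_*$ on the limit set. There $\ddot z=-\omega^2z$, so the motion is a rotating wave. ∎

### C. Two-block states

Take two disjoint blocks $A_1,A_2$ of $k\ge2$ patterns each. Assume that the law of $\xi$ is invariant under permutations within each block. Assume also that the remaining components are unbiased signs, independent of each other and of the blocks.

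Let $e_j=k^{-1/2}\mathbf 1_{A_j}$ and $S=(\xi\cdot e_1,\xi\cdot e_2)$. The subspace $z,y\in\mathrm{span}(e_1,e_2)$ is invariant. Writing $z=x_1e_1+x_2e_2$, we obtain Eq. (1) in two dimensions, with $F$ replaced by

$$f(x)=E[S\,\phi(S\cdot x)].$$

The Jacobian $DF=E[\xi\xi^{\mathsf T}\phi'(S\cdot x)]$ acts as a scalar on each of the remaining subspaces. Outside the blocks this scalar is $\kappa_0(x)=E\phi'(S\cdot x)$. On vectors supported in $A_j$ with zero sum it is, for $\mu\ne\nu$ in $A_j$,

$$\kappa_j=E[(1-\xi^\mu\xi^\nu)\phi'(S\cdot x)]=\kappa_0-\frac{\partial_jf_j-\kappa_0}{k-1}.\tag{6}$$

We used $E[\xi^\mu\xi^\nu\mid S]=(S_j^2-1)/(k-1)$.

A stable LC $x(t)$ of the reduced system is therefore stable in $\mathbb R^{2p}$ if the three equations

$$\dot\zeta=\eta+a_j\zeta,\qquad \dot\eta=(\tfrac12a_j-\omega^2)\zeta,\qquad a_j(t)=\kappa_j(x(t))-\tfrac32,\qquad j=0,1,2,\tag{7}$$

are asymptotically stable.

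## III. Results

### A. Lower bound on the drive

**Theorem 1.** Let $p$ be arbitrary and $E\xi\xi^{\mathsf T}=\mathbb 1$. If $\Omega\le1/4$ or $T\ge2/3$, every solution of Eq. (1) approaches the set of fixed points.

*Proof.* Put $\mathcal F=\frac12(1+8\Omega^2)|z|^2-\Phi(z)$. Then $\dot z=-\nabla\mathcal F-4\Omega\dot y$ and $\ddot y=2\Omega\nabla\mathcal F+(8\Omega^2-\frac12)\dot y$. It follows that

$$\frac{d}{dt}\left(\mathcal F+|\dot y|^2\right)=-|\nabla\mathcal F|^2-(1-16\Omega^2)|\dot y|^2 .$$

For $\Omega<1/4$, LaSalle's principle gives $\nabla\mathcal F=\dot y=0$ on the limit set, and hence $\dot z=0$. For $\Omega=1/4$ it gives $\nabla\mathcal F=0$, so $\ddot y=0$, and boundedness again forces $\dot y=0$.

If $\Omega>1/4$ and $\beta\le3/2$, then $z\cdot\nabla U<0$ for $z\ne0$. By Eq. (4), $z\equiv0$ on the limit set, which is therefore the origin. ∎

### B. Phase diagram

The bound is attained at every temperature below $2/3$.

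**Theorem 2.** Let $(T,\Omega)\in Q$ and $0<\epsilon<1$. For all sufficiently large $p$:

(a) with independent patterns, Eq. (1) has a nonconstant periodic orbit;

(b) there is a law of uncorrelated binary patterns, within total variation distance $\epsilon$ of the uniform law, for which Eq. (1) has a stable LC.

*Proof.* We first construct the law in (b). Take $k$ even, and draw a point uniformly from the circle of radius $\sqrt2$. Round each coordinate randomly to an adjacent point of $(2/\sqrt k)\mathbb Z$, choosing the probabilities to preserve the conditional mean of its square. Call the result $S$. Given $S$, choose the signs in the blocks uniformly subject to $\xi\cdot e_j=S_j$, and choose all other signs independently.

Reflection symmetry gives $ES_j=ES_1S_2=0$. Also $ES_j^2=1$, so two signs in the same block have correlation $E(S_j^2-1)/(k-1)=0$. These patterns are thus uncorrelated. Mix this law, with weight $\epsilon$, with the uniform law.

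As $k\to\infty$, the law of $S$ converges, together with its second moments, to an $O(2)$-invariant mixture of the circle law and the standard Gaussian. Hence $f$ converges locally in $C^1$ to a field of the form (5). Lemma 1(a) and persistence give a stable LC of the reduced system for large $k$. The same argument with $\epsilon=0$ proves (a).

By Eq. (6), all three coefficients $a_j(t)$ converge uniformly to the constant

$$a_\infty=E\phi'(r_*S_1)-g(r_*),$$

evaluated in the limiting law. By Gaussian integration by parts, the Gaussian component contributes zero. For the circle component write $X=\sqrt2\cos\theta$. Integration by parts in $\theta$ gives $E[X\phi(rX)]/r=E[(2-X^2)\phi'(rX)]$. Therefore

$$a_\infty=\epsilon\,E[(X^2-1)\phi'(r_*X)]<0,$$

since $EX^2=1$ and $\phi'(r_*X)$ decreases strictly with $X^2$.

The limiting matrix in Eq. (7) has trace $a_\infty<0$ and determinant $\omega^2-a_\infty/2>0$. All three equations are thus asymptotically stable for large $k$. ∎

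### C. Stable cycles for independent patterns

We first show that at low temperature one or two overlaps cannot come close to the bound.

**Proposition 1.** Let the patterns be independent and fix $1/4<\Omega\le3/4$. For sufficiently small $T$, Eq. (1) has no nonconstant periodic orbit supported on at most two patterns.

*Proof.* On two patterns, the combinations $(z_1\pm z_2,\,y_1\pm y_2)$ each obey the equation for $p=1$. So it suffices to treat $p=1$.

For large $\beta$, the fixed points are a saddle at the origin and two points with $z=\pm(m+o(1))$, where $m=(1+8\Omega^2)^{-1}$. By index theory, a periodic orbit encloses one of the latter. By symmetry and Eq. (2), we may assume that its largest value of $z$ lies in $[m-o(1),1]$.

Start at this maximum. Let $\tilde z$ solve the linear system with $\phi\equiv1$, with the same initial value and zero initial velocity. It performs a damped oscillation about $m$ with exponents $-3/4\pm i\nu$, where $\nu=(4\Omega^2-1/16)^{1/2}$. Thus

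$$\tilde z(t)\ge2d-o(1),\qquad 2d=m\left(1-8\Omega^2e^{-3\pi/(4\nu)}\right).$$

The subtracted term increases with $\Omega$ and is below $0.92$ at $\Omega=3/4$, so $d>0$.

While $z\ge d$ we have $\phi(z)=1-o(1)$. Since the linear system is stable, $z-\tilde z=o(1)$ uniformly during that time. The orbit therefore stays in the half-plane $z>d$. There the divergence $\phi'(z)-3/2$ is negative, which contradicts Bendixson's criterion. ∎

With many overlaps the threshold drops to $1/4$. Let $r_0=\frac23\sqrt{2/\pi}$, and let $k$ be an odd integer nearest to $(r_0\beta\ln\beta/\pi^2)^2$.

**Theorem 3.** For every $\Omega>1/4$ there is $T_0>0$ such that, for $T<T_0$ and $p\ge2k$ independent patterns, Eq. (1) has at least

$$4^{k-1}\binom pk\binom{p-k}k$$

stable LCs. On each of them exactly $2k$ overlaps oscillate and the others vanish. As $T\to0$, the period tends to $2\pi/\omega$ and every oscillating overlap has amplitude $(\pi^2+o(1))\,T/\ln(1/T)$.

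For independent patterns the constant $a_\infty$ above is zero, so stability is decided by corrections to the central limit theorem. From now on, $g$ denotes the function (5) for Gaussian $S$. The following estimate is proved in the supplementary material (SM).

**Lemma 2.** For large $\beta$ there is a union $\Sigma$ of $O(1)$ sectors, each of angular width $O(k^{-1/2}\ln k)$, such that on the annulus $0.99r_0\le|x|\le1.01r_0$:

1. $|f(x)-g(|x|)x|\le O(1/k)+k^{-0.7}\mathbf 1_\Sigma$.
2. $|Df(x)-D(g(|x|)x)|\le k^{-0.2}$.
3. $\kappa_0(x)-g(|x|)=-B(x)+O(1/k+k^{-1/3}\mathbf 1_\Sigma)$, where $0\le B\le k^{-0.2}\mathbf 1_\Sigma$, and $B\ge k^{-0.26}$ whenever $|x_2|\le k^{-1/2}$.

*Proof of Theorem 3.* We locate the orbit, estimate the coefficients in Eq. (7), and then bound the multipliers. Constants may depend on $\Omega$.

*The orbit.* As $\beta\to\infty$, $g(r)\to\sqrt{2/\pi}/r$ in $C^1$ on the annulus (see the SM). Lemma 1(a) applies to this limit with radius $r_0$. By items 1 and 2 and persistence, the reduced system has a stable LC $x(t)$ near the counterclockwise wave. Its angular velocity tends uniformly to $\omega$.

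Consider the exact circular orbit of the field $g(|x|)x$, with radius $r_*\to r_0$. It spends time $O(k^{-1/2}\ln k)$ per turn in $\Sigma$. By item 1, it solves the reduced system up to an error whose integral over a turn is $O(1/k)$. Gronwall's inequality shows that the return map moves its starting point by $O(1/k)$. That map is a uniform contraction, so the true orbit and its period $\tau$ satisfy

$$|x(t)|=r_*+O(1/k),\qquad \tau=2\pi/\omega+O(1/k).\tag{8}$$

The reduced system commutes with rotation by $\pi/2$. By uniqueness, this rotation shifts the orbit in time. Four shifts add up to a multiple of $\tau$, and each is $\tau/4+o(1)$, so the shift is exactly $\tau/4$. Hence $a_0(t)$ has period $\tau/4$.

*The coefficients.* By Eq. (8), $g(|x(t)|)=3/2+O(1/k)$. By Eq. (6) and Lemma 2, $a_1$ and $a_2$ differ from $a_0$ by $O(1/k)$. The orbit spends time at least $ck^{-1/2}$ in the strip $|x_2|\le k^{-1/2}$. For each $a=a_j$, item 3 therefore gives

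$$I_0:=\int_0^\tau a\,dt\le-ck^{-0.76}+O(k^{-5/6}\ln k),\qquad I:=\int_0^\tau|a|\,dt=O(k^{-0.7}\ln k).$$

By Eq. (8), $\sum_{n=0}^3e^{in\omega\tau/2}=O(1/k)$. The periodicity of $a_0$ then gives

$$I_2:=\int_0^\tau a\,e^{2i\omega t}dt=O(1/k).$$

*The multipliers.* In Eq. (7) put $w=e^{i\omega t}(\zeta+i\eta/\omega)$. Then

$$\dot w=\gamma a\,(w+e^{2i\omega t}\bar w),\qquad \gamma=\tfrac12+\tfrac{i}{4\omega}.$$

One iteration of the integral equation yields

$$w(\tau)=w(0)+\gamma I_0w(0)+\gamma I_2\bar w(0)+O(I^2|w(0)|).$$

Consequently, for large $k$,

$$|w(\tau)|\le\left(1+\tfrac12I_0+O(|I_2|+I^2)\right)|w(0)|\le(1-c'k^{-0.76})\,|w(0)|.$$

Since $|w|^2=\zeta^2+\eta^2/\omega^2$, all transverse multipliers have modulus below one.

The amplitude of each overlap is $(r_0+o(1))/\sqrt k$, as claimed. Finally, Eq. (1) is invariant under permutations and sign changes of the patterns. These produce $4^k\binom pk\binom{p-k}k$ ordered pairs $(e_1,e_2)$. Two pairs give the same cycle only if they differ by a rotation of their plane through a multiple of $\pi/2$. ∎

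At strong drive there is a much smaller example, also proved in the SM.

**Proposition 2.** Take $p\ge6$ independent patterns. For every sufficiently small $T$, and then every sufficiently large $\Omega$, there is a stable LC with six oscillating overlaps. They form two groups of three, a quarter period apart in the limit of strong drive. As $\Omega\to\infty$ and then $T\to0$, each amplitude tends to $(2\sqrt2+\sqrt{10})/(6\pi)\approx0.318$.

### D. Many independent patterns

For large $p$, rotating waves appear throughout $Q$ without a specially chosen initial condition. Let $G(t)$ be the $2\times2$ Gram matrix of $z(t)$ and $v(t)$. On a rotating wave it equals $G_*=\mathrm{diag}(r_*^2,\omega^2r_*^2)$.

**Theorem 4.** Let the patterns be independent.

(a) Fix $(T,\Omega)\in Q$ and $\epsilon>0$, and draw the initial condition of Eq. (1) uniformly from a centred ball of fixed radius in $\mathbb R^{2p}$. There are $t_0,c,C>0$ such that, with probability tending to one as $p\to\infty$,

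$$|G(t)-G_*|\le\epsilon,\qquad \|z(t)\|_\infty\le C\sqrt{\ln p/p}\qquad\text{for }t_0\le t\le cp/\ln p .$$

(b) Fix $T$ and $\Omega$, and let $p\to\infty$ with $p/N\to0$. Let $z_0,y_0\in\mathbb R^p$ be deterministic, with a fixed invertible Gram matrix and $\|z_0\|_\infty+\|y_0\|_\infty\to0$. Let $(z,y)$ solve Eq. (1) from these data with $F(z)$ replaced by $g(|z|)z$. For a solution $\rho(t)$ of the Lindblad equation, define

$$\mathcal E(t)=\mathrm{Tr}\,\rho(t)\left(|s^z-z(t)|^2+|s^y-y(t)|^2\right).$$

If $\mathcal E(0)\to0$ in probability over the patterns, then $\mathcal E(t)\to0$ in probability, uniformly on bounded time intervals. The limiting trajectory converges as $t\to\infty$ to a rotating wave if $(T,\Omega)\in Q$. Otherwise it approaches the set of fixed points.

*Proof.* Let $V$ be uniform on $[-1,1]$. Averaging over $\xi^\mu$ gives

$$F_\mu(z)=z_\mu\,E\phi'\Big(Vz_\mu+\sum_{\nu\ne\mu}\xi^\nu z_\nu\Big).$$

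Replace $V$ and the $\xi^\nu$ one at a time by standard Gaussians. By Taylor's theorem, the errors in the expectation are $O(z_\mu^2)$ and $O(z_\nu^4)$ respectively. The Gaussian expectation equals $g(|z|)$. For bounded $|z|$, and uniformly in $p$, we obtain

$$F_\mu(z)=\left[g(|z|)+O(\|z\|_\infty^2)\right]z_\mu .\tag{9}$$

For (a), set $X_\mu=(z_\mu,v_\mu)^{\mathsf T}$ and $a=g(\sqrt{G_{11}})-3/2$. Then

$$\dot X_\mu=\left(A+O(\|z\|_\infty^2)\right)X_\mu,\qquad \dot G=AG+GA^{\mathsf T}+O(\|z\|_\infty^2),\qquad A=\begin{pmatrix}a&1\\ a/2-\omega^2&0\end{pmatrix}.$$

Without the error term, Lemma 1 says that $G_*$ is linearly stable and attracts every positive definite matrix. Initially, with high probability, $G$ is within $o(1)$ of a fixed positive definite matrix and $\max_\mu|X_\mu|^2=O(\ln p/p)$. As long as $\|z\|_\infty$ is small enough, Gronwall's inequality up to a fixed time $t_0$, followed by linear stability, keeps $G$ in a compact set of positive definite matrices. It also keeps $G$ within $\epsilon$ of $G_*$ after $t_0$.

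During this time $\ell_\mu=X_\mu^{\mathsf T}G^{-1}X_\mu$ is comparable to $|X_\mu|^2$. The terms containing $A$ cancel in its derivative, so $|\dot\ell_\mu|\le C\ell_\mu\max_\nu\ell_\nu$. Thus $\max_\nu\ell_\nu$ cannot double before time $cp/\ln p$. This keeps $\|z\|_\infty$ small and proves (a).

In (b), the trajectory stays in the plane of $z_0$ and $y_0$, with coefficients independent of $N$. Lemma 1(b) and Theorem 1 give its long-time behaviour. Moreover $\|z(t)\|_\infty\to0$ uniformly in time. With $F_N(z)=N^{-1}\sum_i\xi_i\phi(\xi_i\cdot z)$, we show in the SM that

$$\dot{\mathcal E}\le C\left(\mathcal E+p/N+|F_N(z)-g(|z|)z|^2\right)\tag{10}$$

whenever $\|J\|\le2$. This event has probability tending to one when $p/N\to0$ [14]. Since $z(t)$ is deterministic, $E|F_N(z)-F(z)|^2\le p/N$. Equation (9) and Gronwall's inequality finish the proof. ∎

Product states can satisfy the hypothesis of (b). Take orthonormal vectors $e_1,e_2$ with $\|e_j\|_\infty\to0$, and set $\langle\sigma_i^z\rangle=\frac12\phi(\xi_i\cdot e_1)$ and $\langle\sigma_i^y\rangle=\frac12\phi(\xi_i\cdot e_2)$. The total variance of the overlaps is at most $2p/N$. By Eq. (9), $\mathcal E(0)\to0$ with $(z_0,y_0)=\frac12g(1)(e_1,e_2)$.

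## IV. Discussion

At low temperature and $1/4<\Omega\le3/4$, a network with one pattern has stable retrieval fixed points and no cycles. With enough independent patterns, the same parameters give the stable oscillations of Theorem 3. The phase diagram therefore depends on $p$, even though the load $p/N$ is zero. Its attractors are also not in correspondence with the patterns: for $p=2k$ there are at least $4^{p-o(p)}$ stable cycles, and none has an appreciable overlap with any pattern.

The stabilising mechanism is a parity effect. A sum of an odd number of signs never vanishes. Whenever the wave points along one block, unusually few neurons feel a weak field, and the susceptibility $\kappa_0$ dips. These dips damp the transverse modes. For even $k$ the term $B$ changes sign, and the same calculation gives instability. This parallels the distinction between odd and even mixtures in the classical model [2].

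Our results have three limits. For independent patterns at fixed $p$, we prove stability only at low temperature, and the proof gives no useful value of $T_0$. At a general point of $Q$, stability is proved only for the modified law of Theorem 2. We also make no claim about initial states strongly aligned with one pattern, or about lifetimes at finite $N$.

## V. Conclusions

For uncorrelated patterns, the mean-field open quantum Hopfield network can oscillate exactly when $T<2/3$ and $\Omega>1/4$. With independent patterns at low temperature, reaching this boundary requires more than two overlaps, and stable cycles can involve arbitrarily many. It remains open whether independent patterns admit a stable cycle at every point of the region.

## Supplementary material

### 1. Proof of Lemma 2

Let $\chi(u)=(\pi u/2)/\sinh(\pi u/2)$ and

$$\psi(q)=Ee^{iq\cdot S}=\cos^k(q_1/\sqrt k)\cos^k(q_2/\sqrt k).$$

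The Fourier formula $\phi'(h)=\pi^{-1}\int_{\mathbb R}\chi(s/\beta)\cos(sh)\,ds$ gives

$$(\kappa_0,\ f,\ Df)(x)=\frac1\pi\int_{\mathbb R}\chi(s/\beta)\left(\psi,\ -s^{-1}\nabla\psi,\ -\nabla^2\psi\right)(sx)\,ds .$$

Replacing $\psi$ by $\psi_G(q)=e^{-|q|^2/2}$ gives $g$, $g(|x|)x$ and its Jacobian. Since $0<\chi\le1$ and $\chi(0)=1$, dominated convergence gives the limit $g(r)\to\sqrt{2/\pi}/r$ in $C^1$ on the annulus.

Divide the $q$-plane into square cells centred at $\pi\sqrt k\,n$, with $n\in\mathbb Z^2$. Because $k$ is odd,

$$\psi(q+\pi\sqrt k\,n)=(-1)^{n_1+n_2}\psi(q).\tag{11}$$

On the central cell $\psi\ge0$, and for derivatives of order $|m|\le2$,

$$|\partial^m(\psi-\psi_G)|\le Ck^{-1}e^{-|q|^2/4}.\tag{12}$$

To see this, treat each factor separately. For $|t|\le k^{1/4}$, expand $k\ln\cos(t/\sqrt k)=-t^2/2+O(t^4/k)$ together with its derivatives. For larger $|t|$, use $\cos u\le e^{-u^2/2}$ on $[-\pi/2,\pi/2]$ and $1\le t^4/k$.

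The gradient of $\psi-\psi_G$ vanishes at zero, so it is also $O(|q|/k)$, which controls the factor $s^{-1}$. The central cell thus reproduces the three Gaussian expressions up to $O(1/k)$.

Outside it, write $|sx|=\pi\sqrt k\,\ell$ with $\ell\ge1/2$. Our choice of $k$ gives $\chi(s/\beta)=k^{-(1+o(1))\ell r_0/(4|x|)}$ uniformly. Hence, for large $\beta$,

$$k^{-0.255\ell}\le\chi(s/\beta)\le k^{-0.245\ell}.\tag{13}$$

The range $\ell\ge10$ contributes $O(1/k)$. By Eqs. (11) and (12), so do the points farther than $\ln k$ from every cell centre. There remain the discs of radius $\ln k$ about $\pi\sqrt k\,n$ with $0<|n|\le10$. Let $\Sigma$ be the set of $x$ for which the line $\mathbb Rx$ meets one of them. It has the stated form.

By Eqs. (11)–(13), each disc contributes at most $k^{-0.245|n|+o(1)}$ to $\kappa_0$ and $Df$. Its contribution to $f$ has a further factor $|s|^{-1}=O(k^{-1/2})$. This proves items 1 and 2.

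Let $-B$ be the contribution to $\kappa_0$ of the four discs with $|n|=1$. There $\psi\le0$, so $0\le B\le k^{-0.2}\mathbf 1_\Sigma$. The other discs contribute $O(k^{-1/3})\mathbf 1_\Sigma$, since $0.245\sqrt2>1/3$.

Finally, suppose $|x_2|\le k^{-1/2}$. On the interval $|sx_1-\pi\sqrt k|\le1$ we have $|sx_2|\le C$, and hence $-\psi(sx)\ge c>0$. Equation (13) gives $B\ge k^{-0.255-o(1)}\ge k^{-0.26}$. ∎

### 2. Proof of Proposition 2

The complex vector $Z=z+iy$ obeys

$$\dot Z=-2i\Omega Z+F(\mathrm{Re}\,Z)-\tfrac34Z-\tfrac14\bar Z .$$

Averaging the last three terms over the fast rotation gives the real gradient of

$$\Psi(w)=E\,K_\beta(|\xi\cdot w|)-\tfrac38|w|^2,\qquad K_\beta(r)=\frac{T}{2\pi}\int_0^{2\pi}\ln\cosh(\beta r\cos\theta)\,d\theta .$$

Suppose $w_0$ is a critical point whose Hessian is negative definite on the real hyperplane orthogonal to $iw_0$. The return map to that hyperplane is

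$$w\mapsto w+(\pi/\Omega)\,\Pi_w\nabla\Psi(w)+O(\Omega^{-2})$$

in $C^1$, where $\Pi_w$ projects along $iw$. The implicit function theorem then gives a stable LC for large $\Omega$.

As $\beta\to\infty$, $K_\beta(r)\to2r/\pi$ in $C^2$ locally on $r>0$. It therefore suffices to find such a critical point for the limiting function, with $\xi\cdot w_0$ never zero.

Let $u=(1,1,1,i,i,i,0,\dots,0)$ and $S=\xi\cdot u=X+iY$. Then $X,Y\in\{\pm1,\pm3\}$, so $|S|\ge\sqrt2$. Moreover

$$\lambda:=\frac{E|S|}{6}=\frac{2\sqrt2+\sqrt{10}}{16}>2^{-3/2}.$$

By symmetry $E[\xi S/|S|]=\lambda u$, so $w_0=8\lambda u/(3\pi)$ is critical. The Hessian there is a positive multiple of $q(\delta)-\lambda|\delta|^2$, where

$$q(\delta)=E\left[\big(\mathrm{Im}(\bar S\,\xi\cdot\delta)\big)^2/|S|^3\right].$$

By symmetry this form splits over the following subspaces.

- For $\delta$ supported outside the two blocks, $q=\frac12E(|S|^{-1})|\delta|^2\le2^{-3/2}|\delta|^2$.
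- For $\delta=a+ib$ supported in the first block with zero sum, $q=E[(Y^2|a|^2+|b|^2)/(1+Y^2)^{3/2}]\le2^{-3/2}|\delta|^2$. Here the weight $1-\xi^1\xi^2$ has forced $X=\pm1$. The second block is treated in the same way.
- For $\delta=u,\ iu,\ \bar u,\ i\bar u$, the quantity $\mathrm{Im}(\bar S\,\xi\cdot\delta)$ equals $0$, $|S|^2$, $-2XY$ and $X^2-Y^2$. These functions are orthogonal with weight $|S|^{-3}$. The eigenvalues of $q$ are $0$, $\lambda$, and two positive numbers with sum $\lambda$.

Thus only the phase direction $iu$ is neutral, and all others are negative. By local uniqueness, the resulting cycle lies in the invariant two-block subspace. Its limiting amplitude is $8\lambda/(3\pi)$. ∎

### 3. Derivation of Eq. (10)

Put $\alpha=p/N$, include the diagonal $J_{ii}=\alpha$ in $J$, and assume $\|J\|\le2$. Then $\sum_iJ_{ij}^2\le2\alpha$. For any operators $B_i$, writing $|B|^2=B^\dagger B$,

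$$\sum_\mu\Big|\frac1N\sum_i\xi_i^\mu B_i\Big|^2=\frac1N\sum_{ij}J_{ij}B_i^\dagger B_j\le\frac2N\sum_i|B_i|^2 .\tag{14}$$

The Heisenberg generator $\mathcal L$ satisfies

$$\mathcal L\sigma_j^z=2\Omega\sigma_j^y-\sigma_j^z+\phi(h_j),\qquad \mathcal L\sigma_j^y=-2\Omega\sigma_j^z-\tfrac12\sigma_j^y+R_j,$$

$$R_j=-\frac12\sum_{i\ne j,\pm}\sigma_i^\mp\sigma_i^\pm\,[\Gamma_\pm(h_i),[\Gamma_\pm(h_i),\sigma_j^y]].$$

The functions $\Gamma_\pm$ are $\beta/2$-Lipschitz, and flipping spin $j$ changes $h_i$ by $2|J_{ij}|$. The single and double commutators with $\sigma_j^y$ therefore have norms at most $\beta|J_{ij}|$ and $\beta^2J_{ij}^2$. In particular $\|R_j\|\le2\beta^2\alpha$.

For Hermitian $O$,

$$\mathcal L(O^2)=\{O,\mathcal LO\}+\sum_{i,\pm}|[O,L_{i\pm}]|^2 .$$

Apply this to each component of $s^z-z$ and $s^y-y$, and sum over $\mu$. For a given jump, the part of the commutator coming from site $i$ contributes $O(p/N^2)$. The other sites contribute $O(\alpha/N)$ by Eq. (14). Summing over jumps gives $O(\alpha)$.

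Since $h_i=\xi_i\cdot s^z-\alpha\sigma_i^z$, and these operators commute, Eq. (14) also gives

$$\Big|\frac1N\sum_i\xi_i\phi(h_i)-F_N(z)\Big|^2\le C\left(|s^z-z|^2+\alpha^2\right).$$

Likewise $|N^{-1}\sum_j\xi_jR_j|^2\le C\alpha^2$. Bounding the anticommutators by $\{O,O'\}\le O^2+O'^2$ now yields Eq. (10). ∎
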